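# Pairing Variances with Gaps: Nearly Optimal Fine-Grained Regret for Online Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online reinforcement learning in episodic tabular Markov decision processes (MDPs) and ask which variance must be divided by which gap in a fine-grained regret bound. Existing bounds combine every gap with the largest variance, or every variance with the smallest gap. We show that the answer is a sorted pairing: apart from a local term, the $j$-th largest variance at each step is divided by the $j$-th smallest gap of the earlier steps. When optimal actions are unique, a model-free algorithm attains this quantity up to one factor of the horizon, logarithms, and a gap-free additive term. Conversely, we prove a lower bound of the same form for every table of gaps and variances with unique optimal actions and entries below fixed constants. The upper bound extends to tied optimal actions and is never worse than that of UCB-Bernstein+ beyond logarithms. It can improve on the bounds for UCB-Bernstein+, AMB and MVP simultaneously, by a factor of the order of the number of states.

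## 1 Introduction

In online reinforcement learning (RL), an agent learns to control an unknown environment and is judged by its regret. We work with tabular MDPs that have $S$ states, $A$ actions and horizon $H$, played for $K$ episodes and $T=HK$ steps. Our algorithm is model-free: it stores no transition probabilities.

The worst-case regret in this setting is $\tilde\Theta(\sqrt{H^2SAT})$, and model-free algorithms attain it for large $T$ (Jin et al., 2018; Zhang et al., 2020; Li et al., 2023). Two features can make an MDP easier: large suboptimality gaps $\Delta_h(s,a)$ and small conditional variances of the optimal value function.

Zhang et al. (2026a) gave the first model-free bound that uses both individual gaps and variances. For every $\beta\in(0,H]$, their algorithm UCB-Bernstein+ has expected regret of order

$$\sum_{\Delta_h(s,a)>0}\frac{(\mathbb Q_h^\star+\beta^2)H^3\iota}{\Delta_h(s,a)}+\sum_{h}\frac{H\big(\sum_{t>h}\sqrt{(\mathbb Q_t^\star+\beta^2)|Z_{\mathrm{opt},t}|}\big)^2\iota}{\Delta_{\min,h}}+\frac{H^6SA\iota^2}{\beta}.\tag{1}$$

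Here $\iota$ is of order $\log(SAT)$. The symbols $\mathbb Q_h^\star$, $\Delta_{\min,h}$ and $Z_{\mathrm{opt},h}$ denote the largest variance, the smallest positive gap and the set of optimal pairs at step $h$.

The second term charges every optimal pair at the smallest gap that precedes it. Model-based bounds contain a similar term, including the bound for MVP by Chen et al. (2025). Simchowitz and Jamieson (2019) showed that standard bonus-based algorithms really pay it. The AMB algorithm (Xu et al., 2021; Zhang et al., 2026b) avoids this term when optimal actions are unique, but its bound charges every gap at the worst possible variance. This raises a question:

> *If all gaps and all variances are prescribed, which variance has to be divided by which gap?*

Neither standard estimator gives the answer. Bootstrapping shares samples among all the actions that lead to a state, but it needs an accurate estimate at each state. Monte Carlo returns average the noise over states, but each action pays for that noise again. The right combination depends on the unknown gaps and variances.

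Our contributions are as follows.

**Regret Governed by a Sorted Pairing (Theorem 3.1, Corollary 3.2).** Let $v_h(s)$ be the largest conditional variance at $(s,h)$. Let $v_{t,j}$ be the $j$-th largest of these at step $t$, and let $\Delta_{t,j}$ be the $j$-th smallest positive gap before step $t$. Define

$$\Gamma=\sum_{\Delta_h(s,a)>0}\frac{v_h(s)}{\Delta_h(s,a)}+\sum_{t=2}^H\sum_{j=1}^S\frac{v_{t,j}}{\Delta_{t,j}}.\tag{2}$$

With unique optimal actions, our algorithm UCB-Multiscale has regret $\tilde O(H\Gamma+H^5SA)$. A more general bound covers ties.

**A Lower Bound for Every Table (Theorem 3.3).** For any prescribed gaps and variances below fixed constants, with unique optimal actions, regret of order $(\Gamma-2HSA)\log K$ is unavoidable.

**Worst-Case Guarantees (Theorem 3.4).** The same algorithm has nearly minimax regret for large $T$ and local switching cost $O(H^2SA\log K)$.

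**Technical Novelty.** The results rest on three ideas.

(a) We maintain logarithmically many returns that range from Monte Carlo to full variance correction. Taking the best of their confidence bounds achieves the pairing without knowing it.

(b) We propagate a power of the estimation error slightly above one. This handles returns of random length at a logarithmic cost.

(c) The hard instance gives each small gap a private path through later states of the same variance rank.

## 2 Preliminaries

We write $u_+=\max\{u,0\}$ and use $\lesssim$ to hide universal constants. Ties in an $\arg\max$ are broken by a fixed rule. We assume $A,K\ge2$.

**Tabular Episodic MDP.** A triple $x=(s,a,h)$ has step $h(x)=h$, deterministic reward $r(x)\in[0,1]$ and next-state distribution $\mathbb P_x$. We write $\mathbb P_xf$ and $\mathbb V_x(f)$ for the mean and variance of $f$ under $\mathbb P_x$. An adversary who sees the past chooses each initial state. The *visit* $(k,h)$ is step $h$ of episode $k$, with state $s_h^k$ and triple $x_h^k$.

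**Values, Gaps and Variances.** Let $V^\star,Q^\star$ be the optimal value functions, with $V^\star_{H+1}=0$. For $x=(s,a,h)$, put

$$\Delta(x)=\Delta_h(s,a)=V_h^\star(s)-Q^\star(x),\qquad \sigma^2(x)=\mathbb V_x(V_{h+1}^\star),\qquad v_h(s)=\max_a\sigma^2(s,a,h).$$

A triple is *optimal* if its gap is zero. We assume that some gap is positive and denote the smallest positive gap by $\Delta_{\min}$. The smallest positive gap at steps before $h$ is $\Delta_{<h}$, which is $\infty$ if there is none.

**Regret and Switching Cost.** If $\pi^k$ is the policy of episode $k$, then $\mathrm{Regret}(T)=\sum_k(V_1^\star-V_1^{\pi^k})(s_1^k)$. Telescoping the Bellman equation gives

$$\mathbb E[\mathrm{Regret}(T)]=\mathbb E\sum_{k,h}\Delta(x_h^k).\tag{3}$$

The local switching cost is the number of $(k,h,s)$ with $\pi_h^{k+1}(s)\ne\pi_h^k(s)$.

The next two definitions let us treat ties and action-dependent variances.

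**Definition 2.1.** The *margin* of a suboptimal triple is $g(x)=\Delta(x)$. The margin of an optimal triple $x=(s,a,h)$ is
$$g(x)=\max\Big\{\min_{a'\ne a}\Delta_h(s,a'),\ \Delta_{<h}\Big\}.$$

Every finite margin lies in $[\Delta_{\min},H]$.

**Definition 2.2.** List the variances of the optimal triples at step $t$ as $\sigma_{t,1}^2\ge\sigma_{t,2}^2\ge\cdots$. List the margins of all triples before step $t$ as $g_{t,1}\le g_{t,2}\le\cdots$, padded with $\infty$. Set

$$\Gamma_{\rm sub}=\sum_{\Delta(x)>0}\frac{\sigma^2(x)}{\Delta(x)},\qquad\Gamma_{\rm opt}=\sum_{\Delta(x)=0}\frac{\sigma^2(x)}{g(x)},\qquad\Lambda_t=\sum_j\frac{\sigma_{t,j}^2}{g_{t,j}},\qquad\Lambda=\sum_t\Lambda_t.$$

Throughout, $\iota=3\log(2SAT)$ and $\ell=\log(2H^2SA/\Delta_{\min})$.

## 3 Main Results

### 3.1 UCB-Multiscale Algorithm

**Estimates and policy.** Each triple has estimates $\underline Q(x)$ and $\overline Q(x)$, initially $0$ and $2H$. Their maxima over the available actions are $\underline V_h(s)$ and $\overline V_h(s)$, and both vanish at step $H+1$. The policy $\pi_h(s)$ maximizes $\overline Q$ over the available actions.

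Every pair $(s,h)$ starts *open*, with all actions available. It becomes *settled* once

$$\underline Q(s,\pi_h(s),h)\ge\tfrac12(\underline Q+\overline Q)(s,a,h)\quad\text{for all }a\ne\pi_h(s).\tag{4}$$

From then on, only the action $\pi_h(s)$ is available there. A visit is open if its state-step pair is open during that episode.

**References.** Each $(s,h)$ keeps a record $(R_h(s),w_h(s))$. It is initially $(0,H)$, and it is always $(0,0)$ at step $H+1$. Whenever $w_h(s)>1/K$ and $(\overline V_h-\underline V_h)(s)\le w_h(s)$, a new record is made:

$$R_h(s)=\min\{\underline V_h(s),H\},\qquad w_h(s)=\tfrac12\big(\overline V_h(s)-\underline V_h(s)\big)_+.\tag{5}$$

Old records are kept with their time stamps.

**Epochs.** For $i\ge0$, epoch $i$ of a triple $x=(s,a,h)$ consists of its visits numbered $2^i,\dots,2^{i+1}-1$. The whole epoch uses the functions $(R,w)=(R_{h+1},w_{h+1})$ in force at its first visit. Let $\hat{\mathbb E}$ and $\hat{\mathbb V}$ be the empirical mean and variance over its $m=2^i$ next states. When the epoch ends, we compute

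$$\mu=\hat{\mathbb E}R,\quad \nu=\min\Big\{H^2,\,2\hat{\mathbb V}R+\frac{3H^2\iota}m\Big\},\quad\rho=\min\Big\{H^2,\,2\hat{\mathbb E}w^2+\frac{3H^2\iota}m\Big\},\quad b=2\sqrt{\frac{\nu\iota}m}.\tag{6}$$

The tuple $(R,w,\mu,\nu,\rho,b)$ is attached to every visit of the next epoch. The first visit receives $(0,H,0,H^2,H^2,\infty)$.

For a scale $\lambda>0$, the tuple attached to a visit $(k,t)$ defines a corrected reward and a cost:

$$r_{k,t}^\lambda=r(x_t^k)+\mathbb I[b\le2\lambda\nu]\big(\mu-R(s_{t+1}^k)\big),\qquad c_{k,t}^\lambda=\min\{b,2\lambda\nu\}+2\lambda\rho.\tag{7}$$

The algorithm uses the grid of scales $\lambda=2^{-j}/H$ for $1\le j\le\lceil\log_2K\rceil+1$.

**Stages.** As in Zhang et al. (2020), the visits to each triple are also cut into stages, of lengths $n_1=H$ and $n_{j+1}=\lfloor(1+1/H)n_j\rfloor$. For a visit $(k,h)$, let $\tau=\tau(k,h)$ be the step of the next open visit in that episode, or $H+1$ if there is none. The *segment* of $(k,h)$ consists of the visits $(k,h),\dots,(k,\tau-1)$.

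When stage $j$ of $x$ ends, let $\operatorname{avg}$ denote the average over its visits, and put

$$G^\lambda=\operatorname{avg}\sum_{t=h}^{\tau-1}r^\lambda_{k,t},\qquad B^\lambda=\operatorname{avg}\sum_{t=h}^{\tau-1}c^\lambda_{k,t}+\frac{\iota}{\lambda n_j}.$$

A superscript $k$ marks an estimate in force during episode $k$. With $\lambda$ ranging over the grid, the update is

$$\begin{aligned}\underline Q(x)&\leftarrow\max\Big\{\underline Q(x),\ \max_\lambda\big(G^\lambda+\operatorname{avg}\underline V_\tau^k(s_\tau^k)-B^\lambda\big)\Big\},\\ \overline Q(x)&\leftarrow\min\Big\{\overline Q(x),\ \min_\lambda\big(G^\lambda+\operatorname{avg}\overline V_\tau^k(s_\tau^k)+3B^\lambda\big)\Big\}.\end{aligned}\tag{8}$$

**Algorithm 1 (UCB-Multiscale).** For $k=1,\dots,K$:

1. Play the current policy for one episode.
2. Add every visit, open or not, to the running sums of its stage and its epoch.
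3. Apply (8) to completed stages and (6) to completed epochs.
4. Settle the open pairs that satisfy (4). Then make the records (5) that are due.

Each triple needs $O(\log K)$ running sums, and each new record at least halves $w_h(s)$. The algorithm therefore stores $O(HSA\log T)$ numbers.

### 3.2 Theoretical Guarantees

Our main upper bound allows any number of optimal actions.

**Theorem 3.1.** *UCB-Multiscale satisfies*
$$\mathbb E[\mathrm{Regret}(T)]\lesssim\Gamma_{\rm sub}\,\iota+H\ell^4(\Gamma_{\rm opt}+\Lambda)\,\iota+H^5SA\iota^2.$$

**Corollary 3.2.** *If each $(s,h)$ has a unique optimal action, then*
$$\mathbb E[\mathrm{Regret}(T)]\lesssim H\ell^4\,\Gamma\iota+H^5SA\iota^2.$$

Both are proved in Appendix F. To compare with (1), note that every margin used at step $t$ in $\Gamma_{\rm opt}$ or $\Lambda_t$ is at least $\Delta_{<t}$. Hence

$$\Gamma_{\rm opt}+\Lambda\le2\sum_t\frac{\mathbb Q_t^\star|Z_{\mathrm{opt},t}|}{\Delta_{<t}}\le2\sum_h\frac{\big(\sum_{t>h}\sqrt{\mathbb Q_t^\star|Z_{\mathrm{opt},t}|}\big)^2}{\Delta_{\min,h}}.$$

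Our bound is thus at most $O(\ell^4)$ times (1), for every MDP and every $\beta$, and its first term saves a factor $H^3$. When all variances vanish it is gap-free, whereas optimizing (1) leaves a factor $\Delta_{\min}^{-1/3}$. Section 5 exhibits a gain of order $S$.

We next show that the pairing is necessary. A *table* consists of numbers $\Delta_h(s,a)\in[0,1/4]$, exactly one of which is zero for each $(s,h)$, and numbers $v_h(s)\in[0,1/16]$ with $v_H\equiv0$. Formula (2) assigns a value $\Gamma$ to it.

**Theorem 3.3.** *For every table there are an MDP $M$ with four copies of each state and a fixed sequence of initial states with the following properties.*

1. *At step $h$, each copy of $s$ has gaps $\Delta_h(s,\cdot)$, and each of its actions has variance $v_h(s)$.*
2. *Let $K\ge S$ and $0<\mathsf R\le K\Delta_{\min}/(16S)$. If an algorithm has expected regret at most $\mathsf R$ on all MDPs of this size, then on $M$,*
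$$\mathbb E[\mathrm{Regret}(T)]\ge\frac{\Gamma-2HSA}4\,\log\frac{K\Delta_{\min}}{16S\mathsf R}.$$

The proof is in Appendix G. For example, if $\mathsf R=K^{3/4}$ and $K\ge(16S/\Delta_{\min})^8$, the logarithm is at least $\frac18\log K$.

The quantity (2) computed for $M$ equals $4\Gamma$. For every table, the gap-dependent terms of Corollary 3.2 and Theorem 3.3 therefore agree within a factor $O(H\ell^4)$ once $K$ is large. In comparison, the lower bound of Chen et al. (2025) prescribes the gaps and a single variance level.

The last theorem shows that our algorithm itself has regret at most $K^{3/4}$ for large $K$.

**Theorem 3.4.** *On every MDP, UCB-Multiscale has $\mathbb E[\mathrm{Regret}(T)]\lesssim\sqrt{H^2SAT\iota}+H^5SA\iota^2$ and local switching cost $O(H^2SA\log K)$.*

The proof is in Appendix H.

## 4 Our Technical Tool: Multiscale Returns

We first give an informal explanation of the pairing, ignoring $H$ and logarithms. Suppose that $n$ actions with gap $\varepsilon$ lead to a step with variances $\sigma_1^2\ge\sigma_2^2\ge\cdots$.

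Correcting the noise of the $j$-th triple to accuracy $\varepsilon$ costs regret $\sigma_j^2/\varepsilon$, and this is paid once for all $n$ actions. Uncorrected noise is paid by each action separately, but only through its average variance. If the $n$ noisiest triples are corrected, the total is at most

$$\sum_{j\le n}\frac{\sigma_j^2}\varepsilon+\frac{n\sigma_{n+1}^2}\varepsilon\le2\sum_{j\le n}\frac{\sigma_j^2}\varepsilon.$$

The scale $\lambda$ implements this choice. The cost of the $N$-th visit to a triple is essentially $\min\{\sigma\sqrt{\iota/N},\lambda\sigma^2\}$. A triple with $\lambda\sigma^2$ well below $\varepsilon$ is harmless however rarely it has been visited. In exchange, the action pays $\iota/(\lambda n_j)$. Because (8) optimizes over scales, the proof may choose $\lambda$ using the true gaps and variances.

To make this precise, define
$$X_{k,h}=\overline Q^k(x_h^k)-Q^\star(x_h^k),\qquad D_{k,h}=(\overline V_h^k-V_h^\star)(s_h^k).$$
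Then $X_{k,h}=D_{k,h}+\Delta(x_h^k)$ and $D_{k,H+1}=0$. For a visit in stage $j+1$ of its triple, $\operatorname{avg}$ will always mean the average over stage $j$. Inside such averages we omit the episode index.

**Lemma 4.1.** *On the event $\mathcal E$ of Appendix D, let $(k,h)$ be a visit in stage $j+1$, with $j\geq 1$, and write $X=X_{k,h}$. For every $\lambda\in(0,1/(2H)]$,*

$$X\le\frac{8\iota}{\lambda n_j}+\operatorname{avg}\Big[4\sum_{t=h}^{\tau-1}c_t^\lambda+D_\tau\Big].\tag{9}$$

*Moreover, let $\alpha\in(0,1]$ and $p=1+\alpha$. Let $q_1,\dots,q_H\ge0$ have sum at most one, and put $\gamma_h=\exp(\sum_{t<h}q_t)\in[1,e]$. Then*

$$\gamma_hX^p\le\gamma_hX^\alpha\Big(\frac{16\iota}{\lambda n_j}+\operatorname{avg}\sum_{t=h}^{\tau-1}\big(8c_t^\lambda-\tfrac\alpha2q_tX\big)\Big)+\operatorname{avg}\gamma_\tau D_\tau^p.\tag{10}$$

The proof is in Appendix E. In (10), each step of a segment receives an allowance $\alpha q_tX/2$ against its cost, even though the length of the segment is correlated with $D_\tau$. We take $\alpha=1$ to control the references and $\alpha=1/\ell$ to control the regret.

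## 5 An Illustrative Example

We compare the bounds on an explicit table and report no simulations. Let $H=5$, $A=2$ and $0<\varepsilon\le1/(4S)$.

- The positive gap is $\varepsilon$ at one state of step 1 and at all states of step 3. It is $1/4$ elsewhere.
- The variance is $1/16$ at all states of step 2 and at one state of step 4. It is zero elsewhere.

Only one small gap precedes step 2, and only one variance at step 4 is nonzero. Hence $\Gamma=\Theta(1/\varepsilon)$, and UCB-Multiscale has regret $\tilde O(1/\varepsilon)$ on every MDP with this table.

Steps 1 and 2 make (1) and the bound of Chen et al. (2025) at least of order $S/\varepsilon$. Step 3 does the same to the bound for AMB, which contains the sum of all inverse gaps.

## 6 Conclusion

A sorted pairing of variances with earlier gaps describes the best regret guarantee that depends only on these quantities. A model-free algorithm attains it up to a factor $H\ell^4$ and an additive term $H^5SA\iota^2$. We do not know whether the factor $H$ can be removed. Our lower bound also leaves open tables with tied optimal actions or with entries that grow with $H$.

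---

Appendix A discusses earlier work. Appendices B–E develop the tools, and Appendices F–H prove the theorems.

## A Related Work

**Gap-Dependent RL.** Yang et al. (2021) and Zheng et al. (2025) bound model-free regret through the minimum gap. The bounds closest to ours are those of Xu et al. (2021), Chen et al. (2025) and Zhang et al. (2026a,b). Other results use the transition kernel itself, through return gaps (Dann et al., 2021) or asymptotic optimization programs (Ok et al., 2018; Tirinzoni et al., 2021; Dong and Ma, 2023). Such bounds can be smaller than $\Gamma$ on particular MDPs.

**Ideas We Build On.** Running returns through states whose optimal action is known is due to Xu et al. (2021), with a corrected analysis by Zhang et al. (2026b). Stages and the use of reference values come from Zhang et al. (2020). Li et al. (2023) certify references by lower confidence bounds, and Zhou et al. (2023) refresh them at increasing precision.

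The correction in (7) is a control variate of the kind used by Jiang and Li (2016). Cheikhi and Russo (2023) study how bootstrapping pools data in policy evaluation. Discarding costs below a gap-dependent level is the clipping idea of Simchowitz and Jamieson (2019), and (10) is modeled on Doob's $L^p$ inequality.

## B Auxiliary Lemmas

**Lemma B.1.** *Each one-sided inequality below fails with probability at most $e^{-\iota}$.*

(a) *The mean of $m$ i.i.d. variables in $[0,H]$ with variance $V$ deviates from its expectation, in a given direction, by at most $H\sqrt{\iota/(2m)}$. The same holds with $\sqrt{2V\iota/m}+H\iota/m$.*

(b) *For a finite adapted sequence $Y_i\in[0,M]$,*
$$\sum Y_i\le2\sum\mathbb E_{i-1}Y_i+2M\iota,\qquad\sum\mathbb E_{i-1}Y_i\le2\sum Y_i+2M\iota.$$

(c) *For a fixed $\lambda>0$ and finitely many martingale differences with $\lambda|\xi_i|\le1$,*
$$\pm\sum\xi_i\le\lambda\sum\mathbb E_{i-1}\xi_i^2+\iota/\lambda.$$

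*Proof.* Part (a) consists of the Hoeffding and Bernstein inequalities. For (b) and (c), apply Markov's inequality to the exponential supermartingales given by $e^u\le1+2u$ and $e^{-u}\le1-u/2$ on $[0,1]$, and by $e^u\le1+u+u^2$ on $[-1,1]$. ∎

**Lemma B.2** (Bretagnolle–Huber; Lattimore and Szepesvári, 2020, Theorem 14.2). *For probability measures $\mathbb P,\mathbb P'$ and any event $F$,*
$$\mathbb P(F)+\mathbb P'(F^c)\ge\tfrac12\exp\big(-\mathrm{KL}(\mathbb P\|\mathbb P')\big).$$

## C Basic Properties of UCB-Multiscale

Put $\kappa=1+1/H$. Since $n_j\ge H$, we have $(1+\frac1{2H})n_j\le n_{j+1}\le\kappa n_j$. The following facts therefore hold for each triple.

- It has $O(H\log K)$ stages.
- It has $O(H\log(eu'/u))$ stages with length in $[u,u']$.
- Its stages of length at most $u$ contain $O(Hu)$ visits in total.

Call a set $\mathcal V$ of visits *admissible* if it is the set of all open visits, or if it consists of all visits at some step $h_0$ and all open visits at later steps. Distinct members of $\mathcal V$ have disjoint segments. Their endpoints $(k,\tau)$ with $\tau\le H$ are distinct members of $\mathcal V$.

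Settling is permanent, so $\mathcal V$ contains every earlier visit to the triple of any of its members. Define $\operatorname{avg}$ to be zero for first-stage visits. Since $n_{j+1}\le\kappa n_j$, every nonnegative function $f$ on $\mathcal V$ satisfies

$$\sum_{\mathcal V}\operatorname{avg}f\le\kappa\sum_{\mathcal V}f.\tag{11}$$

**Lemma C.1.** *Let $Y,Y',E$ be nonnegative functions on an admissible set $\mathcal V$, and put $Y_{k,H+1}=0$. If $Y+Y'\le E+\operatorname{avg}Y_\tau$ at every member of $\mathcal V$, then $\sum_{\mathcal V}Y'\le e\sum_{\mathcal V}E$.*

*Proof.* Multiply the hypothesis by $\kappa^{h-1}$ and sum over $\mathcal V$. By (11), the inequality $h\le\tau-1$ and the distinctness of the endpoints,
$$\sum_{\mathcal V}\kappa^{h-1}\operatorname{avg}Y_\tau\le\sum_{\mathcal V}\kappa^hY_{k,\tau(k,h)}\le\sum_{\mathcal V}\kappa^{h-1}Y_{k,h}.$$
The terms in $Y$ cancel, and $1\le\kappa^{h-1}\le e$. ∎

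## D Probability Events

For a visit $(k,t)$ and a grid scale $\lambda$, use the attached tuple to define
$$F_{k,t}^\lambda=V_{t+1}^\star-\mathbb I[b\le2\lambda\nu]R,\qquad\xi_{k,t}^\lambda=F_{k,t}^\lambda(s_{t+1}^k)-\mathbb P_{x_t^k}F_{k,t}^\lambda.$$
The records always take values in $[0,H]$, so $\lambda|\xi_{k,t}^\lambda|\le1$.

Let $\mathcal E$ be the event on which all of the following hold.

1. In every completed epoch of every triple $x$, Lemma B.1(a) holds for $R$, and Lemma B.1(b) holds for $w^2$ and for $(R-\mathbb P_xR)^2$.
2. For every triple, stage and grid scale, Lemma B.1(c) holds for the sum of $\xi^\lambda$ over the segments of that stage.
3. We have $\sum_{k,t}\mathbb P_{x_t^k}(w_{t+1}^k)^2\le2\sum_{k,t}w_{t+1}^k(s_{t+1}^k)^2+2H^2\iota$.

For item 1, draw the successive next states of each triple in advance. The pair $(R,w)$ is fixed before any draw of its epoch is revealed, so those draws are conditionally i.i.d. For item 2, both $F_{k,t}^\lambda$ and the membership of $(k,t)$ in the relevant segments are known before the transition at $(k,t)$.

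There are at most $HSA(8K+2K^2)+1\le7HSAK^2$ inequalities, so $\mathbb P(\mathcal E^c)\le1/T$. The event $\mathcal E^c$ thus contributes at most $H$ to (3). We work on $\mathcal E$ in the rest of this appendix and in Appendices E and F.

**Lemma D.1.** *The tuple attached to the $N$-th visit to $x$ satisfies*
$$\mathbb V_x(R)\le\nu,\qquad\mathbb P_xw^2\le\rho,\qquad|\mu-\mathbb P_xR|\le b.$$
*If also $|V^\star_{h(x)+1}-R|\le w$, then for $0<\lambda\le1/(2H)$,*

$$c^\lambda\le4\lambda H^2,\qquad c^\lambda\le16\min\big\{\sigma(x)\sqrt{\iota/N},\ \lambda\sigma^2(x)\big\}+12\rho/H.\tag{12}$$

*Proof.* All claims are immediate for $N=1$. Otherwise $N<4m$, and item 1 gives
$$\mathbb V_x(R)\le2\hat{\mathbb V}R+2(\mu-\mathbb P_xR)^2+2H^2\iota/m\le2\hat{\mathbb V}R+3H^2\iota/m.$$
Hence $\mathbb V_x(R)\le\nu$. Item 1 also gives $\mathbb P_xw^2\le\rho$.

If $\nu=H^2$, Hoeffding's bound gives $|\mu-\mathbb P_xR|\le b$. Otherwise $\nu\ge3H^2\iota/m$, and Bernstein's bound gives the same conclusion because $\sqrt2+1/\sqrt3\le2$.

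The first inequality in (12) follows from $\nu,\rho\le H^2$. It implies the second when $\rho=H^2$. Otherwise $\rho\ge3H^2\iota/m$. Using $\mathbb V_x(R)\le2\sigma^2(x)+2\rho$, we obtain
$$\nu\le4\mathbb V_x(R)+7H^2\iota/m\le8\sigma^2(x)+11\rho.$$
Thus $2\lambda\nu\le16\lambda\sigma^2(x)+11\rho/H$ and $b\le16\sigma(x)\sqrt{\iota/N}+4\rho/H$. Adding $2\lambda\rho\le\rho/H$ completes the proof. ∎

## E Properties of Value Function Estimates

Say that $(l,u)$ *brackets* a number $q$ if $l\le q\le(l+u)/2$. This implies $u\ge q$. We use two closure properties.

- If several pairs bracket $q$, then so does $(\max l,\min u)$.
- If $(l_a,u_a)$ brackets $q_a$ for each $a$, then $(\max l_a,\max u_a)$ brackets $\max q_a$.

**Lemma E.1.** *At all times, $(\underline Q,\overline Q)$ brackets $Q^\star$, $(\underline V,\overline V)$ brackets $V^\star$, settled actions are optimal, and all records satisfy $0\le V^\star-R\le w$. Each completed stage of $x$ satisfies, for every grid scale,*

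$$\big|G^\lambda+\operatorname{avg}V_\tau^\star(s_\tau)-Q^\star(x)\big|\le B^\lambda.\tag{13}$$

*Proof.* The claims hold initially. Suppose they hold throughout the first $k$ episodes, and consider a stage that ends in episode $k$. Let $I_t$ be the indicator in (7). At each step,
$$r_t^\lambda+V_{t+1}^\star(s_{t+1})=Q^\star(x_t)+\xi_t^\lambda+I_t(\mu-\mathbb P_{x_t}R).$$
After the first step of a segment all actions are settled, so $Q^\star(x_t)=V_t^\star(s_t)$. Telescoping gives
$$\sum_{t=h}^{\tau-1}r_t^\lambda+V_\tau^\star(s_\tau)-Q^\star(x)=\sum_{t=h}^{\tau-1}\big(\xi_t^\lambda+I_t(\mu-\mathbb P_{x_t}R)\big).$$

By Lemma D.1, $\mathbb V_{x_t}(F_t^\lambda)$ is at most $\rho$ if $I_t=1$, and at most $2\nu+2\rho$ if $I_t=0$. In both cases,
$$\lambda\mathbb V_{x_t}(F_t^\lambda)+I_t|\mu-\mathbb P_{x_t}R|\le c_t^\lambda.$$
Item 2 of $\mathcal E$ now yields (13).

For each scale, the lower candidate in (8) is therefore at most $Q^\star(x)$. The midpoint of the two candidates is
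$$G^\lambda+\operatorname{avg}\tfrac12(\underline V_\tau+\overline V_\tau)(s_\tau)+B^\lambda\ge Q^\star(x).$$
By the first closure property, (8) preserves bracketing. Test (4) then settles only optimal actions. The second closure property gives the claim for $V^\star$, and (5) gives the claim for the records. ∎

In particular, $0\le D_{k,h}\le X_{k,h}\le2H$, every suboptimal visit is open, and (12) holds at all visits.

*Proof of Lemma 4.1.* For a grid scale, (8) and (13) give $X\le4B^\lambda+\operatorname{avg}D_\tau$. Since $c^\lambda$ is nondecreasing in $\lambda$, rounding $\lambda$ down to the grid proves (9). If $\lambda$ lies below the grid, then $\lambda<1/(2HK)$ and the first term of (9) already exceeds $2H$.

For a segment, put $z=\sum_{t=h}^{\tau-1}q_t\in[0,1]$. Young's inequality with exponents $p$ and $p/\alpha$ gives
$$pX^\alpha D_\tau\le e^zD_\tau^p+\alpha e^{-z/\alpha}X^p\le e^zD_\tau^p+\alpha(1-z/2)X^p.$$
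Multiply (9) by $p\gamma_hX^\alpha$ and insert this bound. Using $p-\alpha=1$, $p\le2$ and $\gamma_he^z=\gamma_\tau$, we obtain (10). ∎

**Lemma E.2.** *At an open visit $(k,h)$ to an optimal triple $(s,a,h)$, we have $X_{k,h}\ge\frac13\min_{a'\ne a}\Delta_h(s,a')$.*

*Proof.* Suppress $k,s,h$. Bracketing gives $\underline Q(a)\ge V^\star-X$. Since (4) fails, some $a'\ne a$ has $\underline Q(a')+\overline Q(a')>2\underline Q(a)$. Greediness gives $\overline Q(a')\le V^\star+X$. Hence $Q^\star(a')\ge\underline Q(a')>V^\star-3X$. ∎

**Lemma E.3.** *If $\rho_{k,t}$ is the value of $\rho$ attached to $(k,t)$, then $\sum_{k,t}\rho_{k,t}\lesssim H^6SA\iota^2$.*

*Proof.* Apply (10) with $\alpha=1$, $q_t=1/H$ and $\lambda=X/(64H^3)$. By (12), $8c_t^\lambda\le X/(2H)$. Therefore
$$\gamma_hD_{k,h}^2\le\gamma_hX^2\le1024\,eH^3\iota/n_j+\operatorname{avg}\gamma_\tau D_\tau^2.$$
This also holds trivially when $X=0$. In a first stage, $\gamma_hD_{k,h}^2\le4eH^2$.

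Fix $h_0$ and use the admissible set that starts at step $h_0$. Apply Lemma C.1 with $(Y,Y')=(0,\gamma_hD^2)$ at step $h_0$ and $(Y,Y')=(\gamma_hD^2,0)$ at later steps. There are $O(H^2SA\iota)$ stages in all, and each contributes $O(H^3\iota)$. Hence

$$\sum_kD_{k,h_0}^2\lesssim H^5SA\iota^2.\tag{14}$$

At a visit in epoch $i+1$ of $x$, item 1 gives $\rho\le4\mathbb P_xw^2+7H^2\iota/2^i$, where $w$ was in force at the start of epoch $i$. Widths never increase. For $i\ge1$, this $w$ is thus at most the width in force at each visit of epoch $i-1$, and epoch $i+1$ is at most four times as long as that epoch. The first three visits to $x$ contribute at most $3H^2$. Summing over epochs and triples,
$$\sum_{k,t}\rho_{k,t}\le16\sum_{k,t}\mathbb P_{x_t^k}(w_{t+1}^k)^2+O(H^3SA\iota^2).$$

Finally, the record rule and bracketing give
$$w_h^k(s_h^k)\le\max\{(\overline V_h^k-\underline V_h^k)(s_h^k),1/K\}\le\max\{2D_{k,h},1/K\}.$$
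The lemma follows from item 3 and (14). ∎

## F Proof of Theorem 3.1 and Corollary 3.2

**Step 1: Scales and weights.** Group the triples of finite margin into classes according to $\lfloor\log_2g(x)\rfloor$. Order them by increasing class, then by step, then arbitrarily. Let $i_x$ be the position of $x$ within its class. There are $O(\ell)$ classes, each of size at most $HSA$, so $\sum_x1/i_x\lesssim\ell^2$. With the convention $0/0=0$, set

$$\frac1{\lambda_x}=2H+\frac{2^{14}\ell\Lambda}{i_x},\qquad q_t=\frac1{2H}+\frac{\Lambda_t}{2\Lambda}.$$

Then $\sum_tq_t\le1$ and

$$\sum_x\frac1{\lambda_x}\lesssim H^2SA+\ell^3\Lambda.\tag{15}$$

Take $\alpha=1/\ell\le1$. Then $u^\alpha\le e$ for $0\le u\le2H$, and $u^\alpha\ge1/e$ for $u\ge\Delta_{\min}$.

**Step 2: A clipped recursion.** On the open visits, define
$$Y_{k,h}=\big(\gamma_hD_{k,h}^p-\tfrac12\Delta_{<h}^p\big)_+.$$
Call an open visit to $x$ *live* if $\Delta(x)>0$ or $Y>0$. We claim that every live visit satisfies

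$$X\ge g(x)/6,\qquad Y+\tfrac12\Delta(x)^p\le\gamma_hX^p-\tfrac12\Delta_{<h+1}^p.\tag{16}$$

If $\Delta(x)>0$, then $X\ge\Delta(x)=g(x)$. The second inequality follows from $X^p\ge D^p+\Delta(x)^p$ and $\Delta_{<h+1}\le\Delta(x)$.

If $\Delta(x)=0$, then $X=D$, and $Y>0$ forces $X>\Delta_{<h}/(2e)$. Lemma E.2 completes the first inequality, and $\Delta_{<h+1}\le\Delta_{<h}$ gives the second.

Since $\Delta_{<\tau}\le\Delta_{<h+1}$, we also have $\gamma_\tau D_\tau^p-\frac12\Delta_{<h+1}^p\le Y_\tau$. For a live visit in stage $j+1$, (10) and (16) therefore give
$$Y+\frac{\Delta(x)}{2e}\le\gamma_hX^\alpha\Theta+\operatorname{avg}Y_\tau,\qquad\Theta=\frac{16\iota}{\lambda_xn_j}+\operatorname{avg}\sum_{t=h}^{\tau-1}\Big(8c_t^{\lambda_x}-\frac{q_tg(x)}{12\ell}\Big).$$
Since $\gamma_hX^\alpha\le e^2$ and $\frac1{2e}\ge\frac1{10}+\frac{e^2}{100}$, it follows that

$$Y+\frac{\Delta(x)}{10}\le e^2\Big(\Theta-\frac{\Delta(x)}{100}\Big)_++\operatorname{avg}Y_\tau.\tag{17}$$

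Suppose $(k,t)$ is the $N$-th visit to a triple $y$ and lies in the segment of an open visit to a triple $x$ of finite margin. There is at most one such open visit. Define

$$u_{k,t}=\Big(128\min\big\{\sigma(y)\sqrt{\iota/N},\ \lambda_x\sigma^2(y)\big\}-\frac{q_tg(x)}{24\ell}-\frac{\Delta(y)}{100}\Big)_+,$$

and put $u_{k,t}=0$ at all other visits. Every segment is nonempty, its gaps sum to $\Delta(x)$, and $q_t\ge1/(2H)$. Splitting the allowance $q_tg(x)/(12\ell)$ in half and using (12), we get

$$\Big(\Theta-\frac{\Delta(x)}{100}\Big)_+\le\Big(\frac{16\iota}{\lambda_xn_j}-\frac{g(x)}{48H\ell}\Big)_++\operatorname{avg}\sum_{t=h}^{\tau-1}\Big(u_t+\frac{96\rho_t}H\Big).\tag{18}$$

**Step 3: Summation.** Apply Lemma C.1 to the open visits with $Y'=\Delta/10$. We choose $E$ according to the type of visit.

- At a visit that is not live, take $E=0$.
- At a live visit in the first stage, or in a stage $j+1$ with $n_j\le\iota/(H\lambda_x)$, take $E=Y+Y'=O(H)$. Since $1/\lambda_x\ge2H$, the triple $x$ has $O(\iota/\lambda_x)$ such visits.
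- At all remaining visits, use (17) and (18).

In the third case, the first term of (18) is nonzero only if
$$\frac{\iota}{H\lambda_x}<n_j<\frac{768H\ell\iota}{\lambda_x\Delta_{\min}}.$$
This happens for $O(H\min\{\ell,\iota\})$ stages of $x$, and each contributes $O(\iota/\lambda_x)$. For the second term of (18), use (11) and the disjointness of segments. Together with (15) and Lemma E.3, this gives

$$\sum_{k,h}\Delta(x_h^k)\lesssim H\ell^4\Lambda\iota+\sum_{k,t}u_{k,t}+H^5SA\iota^2.\tag{19}$$

**Step 4: The pairing.** For $\theta\ge0$ and $\eta>0$,

$$\sum_{N\ge1}\Big(\frac\theta{\sqrt N}-\eta\Big)_+\le\int_0^\infty\Big(\frac\theta{\sqrt z}-\eta\Big)_+dz=\frac{\theta^2}\eta.\tag{20}$$

First consider the visits that begin a segment, where $y=x$. Apply (20) with $\eta=\Delta(y)/100$ if $y$ is suboptimal, and with $\eta=g(y)/(48H\ell)$ if $y$ is optimal. These visits contribute $O(\Gamma_{\rm sub}\iota+H\ell\,\Gamma_{\rm opt}\iota)$ to $\sum u_{k,t}$.

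At any other visit of a segment, $y$ is optimal and $t>h(x)$. Let $j$ be the rank of $y$ in Definition 2.2, so that $\sigma^2(y)=\sigma_{t,j}^2$. Let $i$ be the position of $x$ when the order of Step 1 is restricted to triples before step $t$.

The predecessors of $x$ in its class have steps at most $h(x)$, so $i\ge i_x$. The first $i$ triples of the restricted order have margins below $2g(x)$, so $g_{t,i}<2g(x)$. There are two cases.

*Case $i\le j$.* The summands of $\Lambda_t$ are nonincreasing, so
$$\frac{\sigma^2(y)}{g(x)}\le\frac{2\sigma_{t,i}^2}{g_{t,i}}\le\frac{2\Lambda_t}i\le\frac{2\Lambda_t}{i_x}.$$
If $\Lambda=0$, this forces $\sigma(y)=0$. Otherwise,
$$128\lambda_x\sigma^2(y)\le\frac{\Lambda_tg(x)}{64\ell\Lambda}\le\frac{q_tg(x)}{24\ell}.$$
In both situations $u_{k,t}=0$.

*Case $i>j$.* Now $g(x)\ge g_{t,j}/2$, so
$$u_{k,t}\le\Big(128\,\sigma_{t,j}\sqrt{\iota/N}-\frac{g_{t,j}}{96H\ell}\Big)_+.$$
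This bound does not depend on $x$. By (20), all such visits to $y$ contribute $O(H\ell\iota\,\sigma_{t,j}^2/g_{t,j})$. The sum over $y$ is $O(H\ell\Lambda\iota)$.

Substituting these estimates into (19) and using (3) proves Theorem 3.1. ∎

*Proof of Corollary 3.2.* The margin of the optimal action at $(s,h)$ is at least the smallest positive gap at $(s,h)$. Hence $\Gamma_{\rm sub}$ and $\Gamma_{\rm opt}$ are each at most the first sum in (2).

For the same reason, the margins before step $t$ that are at most a given level are at most twice as numerous as the positive gaps with that property. Thus $g_{t,j}\ge\Delta_{t,\lceil j/2\rceil}$ for $t\ge2$. Also $\sigma_{t,j}^2\le v_{t,\lceil j/2\rceil}$ and $\Lambda_1=0$. It follows that $\Lambda\le2\Gamma$. ∎

## G Proof of Theorem 3.3

**Step 1: The MDP.** Each $s\in\mathcal S$ labels two *positions*, a main one and a side one. A state is a position together with a sign $\zeta\in\{-1,1\}$. Positions move deterministically, and every transition draws a fresh fair sign. The initial states cycle through the $S$ main positions, with sign $1$.

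Fix a total order on the suboptimal triples of the table in which gaps are nondecreasing. At step $t\ge2$, rank the labels by decreasing $v_t$. The side position whose label has rank $j$ is *owned* by the $j$-th suboptimal triple among those at steps before $t$. Such a triple exists because $A\ge2$.

The rank of a triple cannot decrease as $t$ grows. Hence $x$ owns side positions on a possibly empty interval of steps starting at $h(x)+1$. Call these positions the *path* of $x$. The moves at step $h$ are as follows.

- From the main position $s$, action $a$ enters the path of $(s,a,h)$ if that path exists and is nonempty.
- From a side position, every action moves to the next position on the same path, if there is one.
- In every other case, the agent moves to the main position with its current label.

All predecessors of a position have the same label, which we call $s^-$. At step $h$, at a position with label $s$ and sign $\zeta$, action $a$ has reward
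$$\tfrac12+\zeta\sqrt{v_{h-1}(s^-)}-\Delta_h(s,a)\in[0,1],$$
where the middle term is zero for $h=1$.

Backward induction gives $V_h^\star=\frac12(H-h+1)+\zeta\sqrt{v_{h-1}(s^-)}$. The gaps are therefore $\Delta_h(s,a)$, and each transition out of label $s$ has variance $v_h(s)$. This proves part 1.

**Step 2: Path variances.** Say that an episode *plays* $x=(s,a,h)$ if it takes action $a$ at the main position $s$ at step $h$. Let $N_x$ count such episodes. The path of $x$ is traversed in full when $x$ is played, and is never visited otherwise.

For a suboptimal $x$, let $W_x$ be $v_h(s)$ plus the sum of the variances at the positions on its path. By the ownership rule,

$$\sum_{\Delta(x)>0}\frac{W_x}{\Delta(x)}=\Gamma.\tag{21}$$

A triple with $W_x<8\Delta(x)^2$ contributes at most $8\Delta(x)\le2$ to this sum.

**Step 3: An alternative MDP.** Fix a suboptimal $x=(s,a,h)$ with $W_x\ge8\Delta^2$, where $\Delta=\Delta(x)$. Form $M'$ by changing the transition at which $x$ is played and all transitions out of its path. At such a transition with table variance $v$, give the new sign mean $\theta=2\Delta\sqrt v/W_x$.

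Since $v\le W_x$, we have $\theta^2\le1/2$. The divergence from the fair sign to the new one is $-\frac12\log(1-\theta^2)\le\theta^2$. The chain rule then gives, for the laws of the whole interaction,

$$\mathrm{KL}(\mathbb P\|\mathbb P')\le\mathbb E[N_x]\,\frac{4\Delta^2}{W_x}.\tag{22}$$

Signs affect no transitions and add the same reward to all actions. Hence $M'$ has the same gaps as the deterministic MDP on positions with rewards $\frac12-\Delta_t(s',a')+\theta\sqrt v$, where $\theta=0$ at unchanged transitions.

In this deterministic MDP, the terms $\theta\sqrt v$ add up to $2\Delta$ if $x$ is played and to zero otherwise. Starting from the main position $s$, the agent can thus collect $H/2+\Delta$. Without playing $x$, it collects at most $H/2$. Every episode that starts at $s$ and does not play $x$ therefore accumulates gaps of at least $\Delta$ in $M'$.

**Step 4: Change of measure.** Put $n=K/(4S)$ and $F=\{N_x\ge n\}$. At least $\lfloor K/S\rfloor\ge2n$ episodes start at $s$. Applying (3) in each of the two MDPs gives
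$$\Delta n\,\mathbb P(F)\le\mathsf R,\qquad\Delta n\,\mathbb P'(F^c)\le\mathsf R.$$
By Lemma B.2 and (22),
$$\Delta\,\mathbb E[N_x]\ge\frac{W_x}{4\Delta}\log\frac{K\Delta}{16S\mathsf R}\ge\frac{W_x}{4\Delta}\log\frac{K\Delta_{\min}}{16S\mathsf R}.$$
The last logarithm is nonnegative. Summing over the triples with $W_x\ge8\Delta(x)^2$ and using (3) and (21) proves part 2. ∎

## H Proof of Theorem 3.4

On $\mathcal E$, use (9) with $\lambda=1/(2H)$, and use $X\le2H$ in first stages. Apply Lemma C.1 to the open visits with $Y=D$ and $Y'=\Delta$. Let $N(x)$ be the total number of visits to $x$. By (11), (12), Lemma E.3 and the Cauchy–Schwarz inequality,

$$\sum_{k,h}\Delta(x_h^k)\lesssim\sum_x\sigma(x)\sqrt{\iota N(x)}+H^5SA\iota^2\le\sqrt{HSA\iota\sum_{k,t}\sigma^2(x_t^k)}+H^5SA\iota^2.$$

In each episode, $0\le\mathbb P_{x_t}V_{t+1}^\star\le V_t^\star(s_t)\le H$. Shifting the index in the second moments gives

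$$\mathbb E\sum_t\sigma^2(x_t)\le\mathbb E\sum_t\big(V_t^\star(s_t)^2-(\mathbb P_{x_t}V_{t+1}^\star)^2\big)\le2H\,\mathbb E\sum_t\big(V_t^\star(s_t)-\mathbb P_{x_t}V_{t+1}^\star\big)\le2H^2.$$

The regret bound follows from (3) and Jensen's inequality.

Finally, $\pi_h(s)$ changes only when a stage of some triple $(s,a,h)$ ends. There are $O(H^2SA\log K)$ stages in total, which bounds the local switching cost. ∎
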